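# Negative Temperatures and the Speed of the Deterministic Annealing Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study when a temperature schedule can make the error of Wang's deterministic annealing neural network exponentially small at a prescribed read-out time. The neurons are logistic, and the problem is a fixed standard-form linear program with a unique optimum and a strictly feasible point. For nonnegative temperatures below a threshold that depends on the program, exponential accuracy is possible if and only if all least-squares reduced costs at the optimum are positive. Otherwise every such schedule leaves an error at least inverse polynomial in time. Assignment problems with independent exponential costs are in the slow case with probability tending to one. In contrast, a temperature that changes sign $d$ times, where $d$ is the degree of degeneracy, gives exponential accuracy whenever no reduced cost is zero, hence for almost every cost vector. The number $d$ cannot be lowered in general among small schedules with nonnegative running integral. The speed-up does not extend to convex quadratic programs.*

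**Keywords**—Recurrent neural network, Linear programming, Cooling schedule, Degeneracy, Lower bound.

## 1. INTRODUCTION

In the deterministic annealing neural network of Wang (1994), a temperature $T(t)$ weights the objective function against a penalty function. Wang's convergence statements take the temperature to be nonnegative and decreasing, and his design rules use it to set the speed of the network. In particular, the schedule $\beta e^{-\eta t}$, used for assignment problems and linear programs (Wang, 1992, 1993), is credited with a settling time of about $5/\eta$ when the objective term dominates. This raises the question of how accurate the network can be at a given time under the best possible schedule.

Earlier work does not answer this question. Attouch and Czarnecki (2010) gave convergence conditions for gradient systems of this kind with linear activation. Cominetti and San Martín (1994) and Weed (2018) showed that entropically regularized solutions of a linear program approach the optimal set exponentially fast in the weight of the objective. These solutions are the steady states of the sigmoid network, with weight $\int T\,dt$, but the estimates do not bound the time needed to reach them. The closest dynamical result is due to Chizat (2024), for the annealed Sinkhorn algorithm. He analyzed increasing concave weights, identified an error proportional to their increments, and reduced it by modifying the iteration. An error of that kind does not by itself exclude a schedule that switches off before the read-out.

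This paper gives a lower bound that covers such schedules, together with a matching positive result. For small nonnegative temperatures, an explicit test separates the programs that can be solved to accuracy $\varepsilon$ in time $O(\ln(1/\varepsilon))$ from those that need a power of $1/\varepsilon$. For almost every cost vector, the only obstacle is the requirement $T\ge0$: a temperature that alternates in sign restores the logarithmic time without any change to the network. The results assume a unique optimum and a strictly feasible point. They are asymptotic for a fixed program and concern this architecture only.

Several ingredients come from elsewhere. The test has the form of the least-norm certificate condition in sparse recovery (Fuchs, 2004; Zhao & Yu, 2006). Our comparison trajectory is a sweeping process (Moreau, 1977), and related limits of mirror flows are studied by Berthier and Pillaud-Vivien (2026). The geometric phase lengths recall the perturbation method for degeneracy (Charnes, 1952). Shugart and Altschuler (2025) showed, by a different mechanism, that negative step sizes help gradient descent-ascent.

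Section 2 defines the reduced costs, and Section 3 describes the dynamics. Section 4 proves the main theorems. Section 5 draws the consequences for design, Section 6 gives three examples, and Section 7 concludes.

## 2. PROBLEM REFORMULATION

Consider the linear program in $v\in\mathbf R^N$

$$\text{minimize } c^Tv\quad\text{subject to } Av=b,\quad 0\le v_i\le v_{\max}.\tag{1}$$

We assume throughout that it has a unique optimal solution $v^*$ and a feasible point $v^\circ\ne v^*$ in the open box.

Divide $v$ and $b$ by $v_{\max}$, so that $v_{\max}=1$. Whenever $v_i^*=1$, replace $v_i$ by $1-v_i$, which negates $c_i$ and the $i$th column of $A$ and shifts $b$. The indices then split into

$$B=\{i:0<v_i^*<1\},\qquad Z=\{i:v_i^*=0\}.$$

Subscripts $B$ and $Z$ select entries of vectors, columns of $A$, and blocks of $M=A^TA$. Uniqueness of the optimum gives

$$\mu\ne0,\quad A\mu=0,\quad\mu_Z\ge0\quad\Longrightarrow\quad c^T\mu>0.\tag{2}$$

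Hence $A_B$ has independent columns and, because $v^\circ\neq v^*$, the set $Z$ is nonempty. Define

$$r=c_Z-M_{ZB}M_{BB}^{-1}c_B,\qquad E=A_Z-A_BM_{BB}^{-1}M_{BZ},\qquad d=\operatorname{rank}A-|B|,\tag{3}$$

where terms involving $B$ are omitted if $B$ is empty. The columns of $E$ are the projections of those of $A_Z$ onto the orthogonal complement of the range of $A_B$.

We call $r$ the vector of *least-squares reduced costs* and $d$ the *degree of degeneracy*. If $d=0$, then $r$ is the usual reduced cost vector and is positive. If $d>0$, its entries may have either sign. For each of the finitely many vertices, $r_i$ is a nonzero linear form in $c$. Thus, for almost every $c$, the optimum is unique and $r$ has no zero entry.

We next define a sequence of directions that the network will follow. Let $I_0=Z$. For $j\ge0$, let $\mu^j$ minimize

$$(-1)^jc^T\mu+\tfrac12\|A\mu\|^2\quad\text{subject to }\mu_{I_j}\ge0,\quad\mu_{Z\setminus I_j}=0,\tag{4}$$

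and put

$$\nu^j=(-1)^jc+M\mu^j,\qquad I_{j+1}=\{i\in I_j:\nu_i^j=0\},\qquad J_j=B\cup I_j.$$

The optimality conditions for (4) give

$$\nu^j_{I_j}\ge0,\qquad\nu^j=0\text{ on }J_{j+1},\qquad\mu^j=0\text{ outside }J_{j+1}.\tag{5}$$

Eliminating $\mu_B^j$ by means of $\nu^j_B=0$ yields

$$\nu_Z^j=(-1)^jr+E^TE\mu_Z^j.\tag{6}$$

LEMMA 1. *The minimizers in* (4) *exist, and the following statements hold.*

(i) *$I_1$ is empty if and only if all entries of $r$ are positive.*

(ii) *If $r$ has no zero entry, then $I_{d+1}$ is empty.*

(iii) *There are a vector $z$ and a number $\lambda>0$ such that*

$$A_B^Tz=0,\qquad A_Z^Tz=E^Tz\le\lambda\nu_Z^0-\mathbf 1.\tag{7}$$

*Proof.* Problem (4) has a minimizer if its cone contains no nonzero $\mu$ with $A\mu=0$ and $(-1)^jc^T\mu\le0$. For $j=0$ this is eqn (2). For $j\ge1$ we use the following fact:

$$\mu=0\text{ outside }J_1,\quad\mu_Z\ge0,\quad A\mu=0\quad\Longrightarrow\quad\mu=0.\tag{8}$$

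Indeed, such a vector has $c^T\mu=(\nu^0)^T\mu=0$, so eqn (2) applies.

(i) If $I_1$ is empty, then $\mu_Z^0=0$ and $r=\nu_Z^0>0$. Conversely, eqns (5) and (6) give $r^T\mu_Z^0+\|E\mu_Z^0\|^2=0$. If $r>0$, this forces $\mu_Z^0=0$ and $\nu_Z^0=r$.

(ii) Let $j\ge1$ and $I_j\ne\emptyset$. We claim that $\operatorname{rank}A_{J_{j+1}}<\operatorname{rank}A_{J_j}$. Suppose that the ranks are equal. On $J_1$ we have $c=-M\mu^0$, so there $\nu^j$ agrees with $A^TA[\mu^j-(-1)^j\mu^0]$. Because $\nu^j$ vanishes on $J_{j+1}$, equality of the ranks makes it vanish on $J_j$.

The vector $m=\mu^{j-1}+\mu^j$ is supported in $J_j$, and $Mm=\nu^{j-1}+\nu^j$ vanishes on $J_j$. Therefore $Am=0$, and $m=0$ by eqn (8). Both summands are nonnegative on $Z$, so $\mu_Z^j=0$. By eqn (6), $r$ vanishes on $I_j$, a contradiction.

The ranks lie between $|B|$ and $|B|+d$, so they can drop at most $d$ times. Hence $I_{d+1}$ is empty.

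(iii) If $E^Tz\le\lambda\nu_Z^0-\mathbf 1$ has no solution with $\lambda\ge0$, Farkas' lemma gives a nonzero $m\ge0$ with $Em=0$ and $r^Tm=(\nu_Z^0)^Tm\le0$. The vector with $\mu_Z=m$ and $\mu_B=-M_{BB}^{-1}M_{BZ}m$ then contradicts eqn (2). Given a solution, we may increase $\lambda$ and project $z$ onto the orthogonal complement of the range of $A_B$. ■

## 3. NETWORK DYNAMICS

The network for problem (1) is eqn (24) of Wang (1994) with the sigmoid activation function:

$$\frac{du}{dt}=-T(t)c-A^T(Av-b),\qquad v_i=\frac{v_{\max}}{1+e^{-\xi u_i}}.\tag{9}$$

Rescaling $u$, $t$, and $T$ allows us to take $\xi=v_{\max}=1$. The reflection of $v_i$ in Section 2 corresponds to negating $u_i$ and preserves the form of eqn (9).

A *schedule* is any locally integrable real function $T$. It may be chosen with full knowledge of the program, the initial state, and the read-out time $\tau$. Lower bounds over schedules therefore cover feedback rules as well. Integrating eqn (9) gives

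$$u(t)=u(0)-S(t)c+A^Ty(t),\qquad S(t)=\int_0^tT,\qquad y(t)=\int_0^t(b-Av).\tag{10}$$

Put $R=N+\|u(0)\|_1$.

We use the theorem of Hoffman (1952): if a system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most a constant times the violation at that point. The constant depends only on the coefficient matrix.

LEMMA 2. *There are $T_0,C_0>0$, depending only on the program, such that if $|T|\le T_0$ and $S\ge0$ on $[0,\tau]$, then throughout this interval $|u_i|\le C_0R$ for $i\in B$ and $u_i\le C_0R$ for $i\in Z$.*

*Proof.* Let

$$\Psi(u)=\sum_i[\ln(1+e^{u_i})-v_i^*u_i],\qquad\psi(u)=\sum_i[\max(u_i,0)-v_i^*u_i].$$

Then $\Psi$ is convex, $\nabla\Psi=v-v^*$, and $\psi\le\Psi\le\psi+N$. The function $\psi$ is 1-Lipschitz for $\|\cdot\|_1$ and vanishes on $K=\{u:u_B=0,\ u_Z\le0\}$. It is at least a positive constant times the violation of the conditions defining $K$. It therefore suffices to prove $\Psi(u(t))\le3R$.

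Because $-S\nu^0\in K$, eqn (10) shows that the system $u-u(0)+A^T\zeta\in K$ is solvable in $\zeta$. Hoffman's theorem gives a solution with

$$\|\zeta\|\le C_1\psi(u-u(0))\le C_1[\Psi(u)+R].$$

For this solution $\Psi(u+A^T\zeta)\le R$. By convexity,

$$\Psi(u)-R\le\|Av-b\|\,\|\zeta\|.$$

Consequently $\|Av-b\|\ge1/(2C_1)$ whenever $\Psi(u)\ge3R$. Choose $T_0<1/(4C_1^2\|c\|_1)$. At such states,

$$\frac{d\Psi}{dt}=-Tc^T(v-v^*)-\|Av-b\|^2<0.$$

Since $\Psi(u(0))\le R$, the claim follows. ■

## 4. CONVERGENCE ANALYSIS

### 4.1. Nonnegative Temperatures

THEOREM 1. *Assume that $r_i\le0$ for some $i\in Z$. There is $\kappa>0$, depending only on the program, and for each initial state there is $a>0$, such that*

$$\|v(\tau)-v^*\|\ge a(1+\tau)^{-\kappa}\tag{11}$$

*for every $\tau\ge0$ and every schedule with $0\le T\le T_0$.*

*Proof.* In this proof $C$ denotes constants that depend only on the program. Write $\mu=\mu_Z^0$ and $\nu=\nu_Z^0$. These vectors are nonnegative and orthogonal. By Lemma 1, the set $I_1$ on which $\nu$ vanishes is nonempty.

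*Step 1: Elimination of the neurons in $B$.* Let $w=u_Z-M_{ZB}M_{BB}^{-1}u_B$. Equation (9) gives $dw/dt=-Tr-E^TEv_Z$. By eqn (6),

$$w=w(0)-S\nu+E^Tx,\qquad\text{where}\quad\frac{dx}{dt}=-E(v_Z-T\mu),\quad x(0)=0.\tag{12}$$

By Lemma 2 there is $L_0\ge1$, depending only on the program and the initial state, that bounds $\|w(0)\|_\infty$, $\max_iw_i(t)$, and $\|u_Z(t)-w(t)\|_\infty$. Put $L=L_0+\ln(1+\tau)$. It suffices to prove

$$\max_{i\in I_1}w_i(\tau)\ge-CL,\tag{13}$$

because then some $i\in Z$ has $v_i(\tau)\ge\frac12e^{-(C+1)L}$.

The vector $m=v_Z^\circ$ is positive and satisfies $Em=0$. Hence $m^Tw=m^Tw(0)-Sm^T\nu$. Together with $w_i\le L_0$, this gives

$$\|w(t)\|\le C[L_0+S(t)].$$

If $S(\tau)\le2\lambda L$, eqn (13) follows. Otherwise choose $t_1$ with $S(t_1)=2\lambda L$, so that $\|w(t_1)\|\le CL$.

*Step 2: A comparison point.* Put

$$q=w(0)+2L(E^Tz-\lambda\nu),\qquad\theta=\min\{\mu^Tq,\ \mu^Tw(t_1)\}.$$

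Then $q\le-L\mathbf 1$ by eqn (7), and $\theta\ge-CL$. If $\mu=0$, let $t_2=t_1$. If $\mu\ne0$, let $t_2$ be the last time in $[t_1,\tau]$ at which $\mu^Tw\ge\theta$. Since $\mu$ is nonnegative and supported in $I_1$, in both cases

$$\max_{i\in I_1}w_i(t_2)\ge-CL.\tag{14}$$

We may thus assume $t_2<\tau$. Then $\mu^Tw(t)\le\mu^Tw(t_2)=\theta$ on $[t_2,\tau]$.

Consider the following system in $\zeta$:

$$\bar w:=w(t_2)+E^T\zeta\le-L\mathbf 1,\qquad\mu^T\bar w\ge\theta.\tag{15}$$

It is solved by $\zeta=2Lz-x(t_2)$, which gives $\bar w=q-[S(t_2)-S(t_1)]\nu$. At $\zeta=0$, each inequality is violated by at most $2L$. Hoffman's theorem therefore gives a solution with $\|\zeta\|\le CL$. Fix this solution and put $\bar x=x(t_2)+\zeta$.

*Step 3: Confinement.* For $t\in[t_2,\tau]$, eqn (12) gives $E^T(x-\bar x)=w-\bar w+[S-S(t_2)]\nu$. Hence

$$\frac12\frac d{dt}\|x-\bar x\|^2=(\bar w-w)^Tv_Z-[S-S(t_2)]\,\nu^Tv_Z+T\mu^T(w-\bar w).$$

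Because $T\ge0$, the last two terms contribute nothing positive. For the first term, $v_i\le e^{w_i+L_0}$ gives

$$(\bar w_i-w_i)v_i\le\max(-L-w_i,0)\,e^{w_i+L_0}\le e^{L_0-L}=\frac1{1+\tau}.$$

Thus $\|x(\tau)-\bar x\|^2\le\|\zeta\|^2+2N$, and $\|x(\tau)-x(t_2)\|\le CL$. Since $\nu$ vanishes on $I_1$, eqns (12) and (14) imply eqn (13). ■

REMARK. A fixed nonnegative schedule that tends to zero eventually stays below $T_0$. Restarting the network at that time shows that eqn (11) holds for it too, with $a$ depending on the schedule. This covers every schedule allowed by the theorems of Wang (1994).

### 4.2. Alternating Temperatures

The theorem reflects a simple mechanism. The temperature pushes some neurons away from their optimal value zero, and the penalty pushes back with a force that fades as they saturate. Reversing the temperature drives some of these neurons deep into saturation. Successively shorter reversals deal with the remaining ones without undoing the earlier gains.

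Given $\tau$, an integer $k\ge0$, and $0<\rho\le\frac12$, run consecutive phases $j=0,1,\ldots,k$ with

$$T=(-1)^j\rho\quad\text{for a duration }\rho^j\tau/4,\tag{16}$$

and set $T=0$ afterwards. This schedule has $k$ sign changes, satisfies $S\ge0$, and vanishes on $[\tau/2,\tau]$.

THEOREM 2. *Assume that $r$ has no zero entry. Let $k\ge d$, or let $k\ge0$ be arbitrary if $r>0$. There are $\rho_0,\gamma>0$, depending only on the program, and $C$, depending also on the initial state, such that schedule* (16) *gives*

$$\|v(\tau)-v^*\|\le\exp\big(C\sqrt\tau-\gamma\rho^{d+1}\tau\big)\tag{17}$$

*for all $\tau\ge1$ and $0<\rho\le\rho_0$.*

*Proof.* We compare the network with a piecewise linear trajectory.

*Step 1: The comparison trajectory.* Let $\bar v=v^*+\rho\mu^j$ during phase $j$, and let $\bar v=v^*$ afterwards. Define

$$\bar y(t)=\int_0^t(b-A\bar v),\qquad\bar u=-Sc+A^T\bar y.$$

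Then $\bar u(0)=0$, $d\bar u/dt=-\rho\nu^j$ during phase $j$, and $\bar u$ is constant after the last phase. Once $I_j$ is empty, $\mu^j$ and $\nu^j$ only alternate in sign, so both sequences are bounded. For small $\rho_0$ we therefore have $\bar v\in[0,1]^N$.

Clearly $\bar u_B=0$. Fix $i\in Z$, and let $j$ be the last index with $i\in I_j$. Lemma 1 gives $j\le\min(d,k)$. By eqn (5), $\nu_i^0=\cdots=\nu_i^{j-1}=0$ and $\nu_i^j>0$. Hence $\bar u_i$ stays at zero until phase $j$, during which it falls to $-\nu_i^j\rho^{j+1}\tau/4$.

The later phases move $\bar u_i$ by at most $\max_l|\nu_i^l|\,\rho^{j+2}\tau/2$ in total. This is less than half of the fall if $\rho_0$ is small. Thus $\bar u_Z\le0$ at all times, and

$$\bar u_Z\le-\gamma\rho^{d+1}\tau\,\mathbf 1\quad\text{on }[\tau/2,\tau].\tag{18}$$

During phase $j$, both $\nu^j$ and $\bar u$ vanish on $J_{j+1}$, which contains the support of $\mu^j$. Therefore $\bar u^T(\bar v-v^*)=0$ at all times, and $\bar u^T(v-\bar v)=\bar u_Z^Tv_Z\le0$.

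*Step 2: Tracking.* By eqn (10),

$$\frac12\frac d{dt}\|y-\bar y\|^2=u^T(\bar v-v)+u(0)^T(v-\bar v)+\bar u^T(v-\bar v).$$

Since $\bar v_i\in[0,1]$, we have $u_i(\bar v_i-v_i)\le|u_i|/(1+e^{|u_i|})\le1$. The right-hand side is thus at most $R$. It follows that

$$\|u-\bar u\|\le\|u(0)\|+\|A\|\sqrt{2R\tau}\le C\sqrt\tau\quad\text{on }[0,\tau].\tag{19}$$

With eqn (18), this gives $v_i\le\delta:=\exp(C\sqrt\tau-\gamma\rho^{d+1}\tau)$ on $[\tau/2,\tau]$ for every $i\in Z$.

*Step 3: Settling of the neurons in $B$.* If $B$ is nonempty, let $u_B^*$ be the net input that produces $v_B^*$, and put

$$W=[(u_B-u_B^*)^TM_{BB}^{-1}(u_B-u_B^*)]^{1/2}.$$

On $[\tau/2,\tau]$ the temperature is zero, so

$$W\frac{dW}{dt}=-(u_B-u_B^*)^T(v_B-v_B^*)-(u_B-u_B^*)^TM_{BB}^{-1}M_{BZ}v_Z.$$

The sigmoid is increasing and has positive slope at each $u_i^*$. Hence, where $W>0$,

$$dW/dt\le-\alpha\min(W,1)+C'\delta$$

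for constants $\alpha,C'>0$ that depend only on the program. If $C'\delta>\alpha/2$, eqn (17) holds trivially after enlarging $C$. Otherwise $W$, which starts at $O(\sqrt\tau)$ by eqn (19), decreases at rate at least $\alpha/2$ until it reaches 1. Consequently

$$W(\tau)\le\exp[O(\sqrt\tau)-\alpha\tau/2]+C'\delta/\alpha.$$

Equation (17) follows after adjusting $C$ and $\gamma$. ■

The same comparison shows that the slow case of Theorem 1 is no worse than polynomial.

PROPOSITION 1. *Whatever the signs in $r$, schedule* (16) *with $k=0$ and a sufficiently small fixed $\rho$ gives $\|v(\tau)-v^*\|=O(\tau^{-1}\ln\tau)$.*

*Proof.* For $k=0$ we have $\bar u=-S\nu^0$, and the proof of eqn (19) needs no assumption on $r$. Hence $(\nu^0)^Tv(\tau)$ is exponentially small in $\tau$.

Put $\tilde u=u(\tau/4)$, and consider the system

$$(\tilde u+A^T\zeta)_B=u_B^*,\qquad(\tilde u+A^T\zeta)_Z\le-(\ln\tau)\mathbf 1.$$

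Choose $\zeta_0$ with $(u(0)+A^T\zeta_0)_B=u_B^*$. By eqn (10), the vector

$$u(0)+A^T\zeta_0-(\rho\tau/4)\nu^0+2(\ln\tau)A^Tz$$

has the form $\tilde u+A^T\zeta$, and by eqn (7) it satisfies the system for large $\tau$. Lemma 2 and Hoffman's theorem then give a solution $\bar\zeta$ of norm $O(\ln\tau)$.

After time $\tau/4$, the vector $y(t)-y(\tau/4)$ follows the gradient flow of the convex function $G(\zeta)=\Psi(\tilde u+A^T\zeta)$. Any such flow satisfies

$$\|\nabla G(\zeta(s))\|\le\|\nabla G(\bar\zeta)\|+\|\zeta(0)-\bar\zeta\|/s$$

(Brezis, 1973, Theorem 3.2). Since $\|\nabla G(\bar\zeta)\|=O(1/\tau)$, we obtain $\|Av(\tau)-b\|=O(\tau^{-1}\ln\tau)$. The same bound follows for

$$c^T(v-v^*)=(\nu^0)^Tv-(A\mu^0)^T(Av-b).$$

Hoffman's theorem, applied to the optimal set $\{v^*\}$, completes the proof. ■

### 4.3. Number of Sign Changes

For $d\ge1$, consider the program

$$\text{minimize }\sum_{i=0}^d\left(-\tfrac14\right)^iv_i\quad\text{subject to }v_i-v_{i-1}=0\ \ (1\le i\le d),\quad v\in[0,1]^{d+1}.\tag{20}$$

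Its unique optimum is $v^*=0$, its degree of degeneracy is $d$, and $r=c$ has no zero entry. By Theorem 2, $d$ sign changes give exponential accuracy.

THEOREM 3. *For program* (20) *and each initial state there is $a>0$ with the following property. Every schedule on $[0,\tau]$ with $|T|\le T_0$, $S\ge0$, and at most $d-1$ sign changes gives*

$$v_d(\tau)\ge a(1+\tau)^{-(2d+1)}.$$

*Proof.* Because $S\ge0$, there are times $0=t_0\le t_1\le\cdots\le t_d=\tau$ with $(-1)^{i-1}T\ge0$ on $[t_{i-1},t_i]$. By Lemma 2, choose $L_0\ge1$ that bounds $\|u(0)\|_\infty$ and bounds every $u_i(t)$ from above. Put $L=L_0+\ln(1+\tau)$. For $1\le i\le d$, eqn (9) gives

$$du_i/dt\ge D_i-2v_i,\qquad\text{where }D_i=-c_iT+v_{i-1}.\tag{21}$$

On $[t_{i-1},t_i]$ we have $D_i\ge4^{-i}|T|$. We prove by induction that

$$\int_s^tD_i\ge4^{-i}\int_s^t|T|-2(i-1)L\qquad(0\le s\le t\le t_i).\tag{22}$$

The case $i=1$ is immediate. Assume eqn (22) for some $i$. On any interval where $u_i\le-L$, the integral of $v_i$ is at most $\tau e^{-L}\le1$. If $u_i(t)<-L$, integrate eqn (21) from the last earlier time at which $u_i=-L$. This gives

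$$u_i(t)\ge-L-2(i-1)L-2\ge-(2i+1)L\qquad(t\le t_i).\tag{23}$$

Integrating eqn (21) once more, we find for $s\le t\le t_i$ that

$$2\int_s^tv_i\ge\int_s^tD_i+u_i(s)-u_i(t)\ge4^{-i}\int_s^t|T|-4iL.$$

If $i<d$, then $D_{i+1}\ge v_i-4^{-i-1}|T|$, so eqn (22) holds for $i+1$ on subintervals of $[0,t_i]$. The pointwise bound on $[t_i,t_{i+1}]$ extends it to $[0,t_{i+1}]$. This completes the induction, and eqn (23) with $i=d$ proves the theorem. ■

## 5. DESIGN METHODOLOGY

### 5.1. Least Time to a Given Accuracy

Fix the program and the initial state. The preceding results bound the least read-out time at which some schedule achieves error $\varepsilon$, as $\varepsilon\to0$.

| Reduced costs | $0\le T\le T_0$ | $-T_0\le T\le T_0$ |
|---|---|---|
| All positive | $\Theta(\ln(1/\varepsilon))$ | $\Theta(\ln(1/\varepsilon))$ |
| Some negative, none zero | $\Omega(\varepsilon^{-1/\kappa})$ and $O(\varepsilon^{-1}\ln(1/\varepsilon))$ | $\Theta(\ln(1/\varepsilon))$ |

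The logarithmic lower bounds hold because $du/dt$ is bounded and $Z$ is nonempty.

### 5.2. Temperature Parameter

Schedule (16) can be used without knowing the program. Take $\rho=1/\ln\tau$ and $k=\lceil\ln\tau\rceil$. For every program covered by Theorem 2, and every initial state, the error is then at most $\exp[-\tau/(\ln\tau)^{d+2}]$ for all large $\tau$.

It matters that the error is measured at a chosen time. Unless $v^*$ minimizes $c^Tv$ over the whole box, every schedule has

$$\int_0^\infty\|v(t)-v^*\|\,dt=\infty.$$

Indeed, if the integral is finite, then $y$ is bounded and $u=-Sc+O(1)$. Along a sequence of times with $v\to v^*$, $u_B$ stays bounded and every entry of $u_Z$ tends to $-\infty$. Hence $c_B=0$ and the entries of $c_Z$ share one strict sign. Applying eqn (2) to $v^\circ-v^*$ shows that this sign is positive, so $v^*$ minimizes $c^Tv$ over the box.

## 6. ILLUSTRATIVE EXAMPLES

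The examples use eqn (9) with $\xi=1$. The lower bounds in Examples 1 and 3 place no limit on the size of the temperature.

EXAMPLE 1. Consider an $n\times n$ assignment problem, $n\ge2$, in which all row and column sums of $(v_{ij})$ must equal 1. Suppose that the identity is the unique optimum, and let $u(0)=0$.

First let $v_{\max}=1$ and let all costs be positive. For $T\ge0$,

$$du_{ii}/dt\le2(1-v_{ii}).\tag{24}$$

Thus $e^{u_{ii}}\le1+2t$, and

$$1-v_{ii}(t)\ge\frac1{2+2t}$$

under every nonnegative schedule. Here $B$ is empty and the entries of $r$ are $\pm c_{ij}$. By Theorem 2, $2n-1$ sign changes give exponential accuracy.

Enlarging the state space need not remove the obstacle. Let $v_{\max}=2$, $n=2$, $c_{11}=c_{22}=1$, $c_{12}=0$, and $c_{21}=3$. For $T\ge0$, eqn (24) keeps $u_{11},u_{22}\le0$. The quantity $w=u_{12}-(u_{11}+u_{22})/2$ then satisfies

$$dw/dt=T-v_{12}+v_{21}\ge-2e^w,$$

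so $e^w\ge1/(1+2t)$. If $v_{11},v_{22}\ge\frac12$, then $e^{u_{12}}\ge e^w/3$ and $v_{12}\ge1/(2+3t)$. In all cases,

$$\|v(t)-v^*\|_\infty\ge\frac1{2+3t}$$

under every nonnegative schedule. Proposition 1 shows that this is sharp up to a logarithmic factor. Since $r=(-1,2)$ and $d=1$, a single sign change gives exponential accuracy.

EXAMPLE 2. Let the assignment costs be independent exponential variables with mean 1, and let $v_{\max}>1$. Relabel the columns so that the optimum is the identity. Then $B$ is the diagonal, $d=n-1$, and

$$r_{ij}=c_{ij}-(c_{ii}+c_{jj})/2\qquad(i\ne j).$$

Almost surely no $r_{ij}$ is zero. If all are positive, the smallest entry of every principal submatrix lies on the diagonal. The greedy rule, which repeatedly selects the cheapest remaining entry, is then optimal.

By the memoryless property, the greedy cost is distributed as $\sum_{m=1}^nX_m/m$ with independent exponential $X_m$ of mean 1. This sum tends to infinity in probability. The expected optimal cost is $\sum_{m=1}^nm^{-2}<2$ (Linusson & Wästlund, 2004; Nair, Prabhakar, & Sharma, 2005). Hence the probability that $r>0$ tends to zero. With probability tending to one, Theorems 1 and 2 both apply.

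EXAMPLE 3. Theorem 2 does not extend to convex quadratic programs. Let $v_{\max}=1$, and minimize $\frac12(v_1-v_2)^2-2v_2$ subject to $v_2=\frac12$. The unique optimum is $(\frac12,\frac12)$. Wang's network for this problem is

$$\frac{du_1}{dt}=-T(v_1-v_2),\qquad\frac{du_2}{dt}=T(2+v_1-v_2)-\left(v_2-\tfrac12\right).$$

Let $u_1(0)>u_2(0)\ge0$. We show that the error is at least $a/(1+t)$ under every schedule of any sign, with $a>0$ independent of the schedule.

The temperature terms move $u$ along the integral curves of the bounded smooth slope field

$$du_1/du_2=-(v_1-v_2)/(2+v_1-v_2).$$

Let $\Phi(u)$ be the value of $u_1$ at which the curve through $u$ meets $u_2=0$. Then $\Phi$ is smooth, $\partial\Phi/\partial u_1>0$, and $\Phi(0,0)=0$. The temperature cancels from its derivative:

$$\frac{d\Phi}{dt}=-\frac{(v_2-\frac12)(v_1-v_2)}{2+v_1-v_2}\,\frac{\partial\Phi}{\partial u_1}.$$

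This is negative only if $0<u_2<u_1$ or $u_1<u_2<0$. In the first region the slope is negative, so $\Phi\ge u_1$. A curve starting in the second region keeps $u_1<u_2$ as $u_2$ increases, because the slope vanishes on the diagonal. Thus $\Phi<0$ there.

The initial value $\Phi_0$ is positive. While $0<\Phi\le\Phi_0$, a decrease is possible only in the triangle $0<u_2<u_1\le\Phi$, where $d\Phi/dt\ge-C\Phi^2$. Hence $\Phi(u(t))\ge1/(\Phi_0^{-1}+Ct)$. Since $\Phi$ is a smooth function of $v$ that vanishes at the optimum, the bound follows.

## 7. CONCLUSIONS

For a strictly feasible linear program with a unique optimum, the least-squares reduced costs decide whether small nonnegative temperatures can make the logistic annealing network exponentially accurate at a prescribed time. The test usually fails for large random assignment problems. Alternating the sign of the temperature removes the obstacle for almost every cost vector. Among small schedules with nonnegative running integral, the worst-case number of sign changes needed equals the degree of degeneracy.

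Three questions remain open. We have not determined the best exponent $\kappa$ for a general program, a criterion for nonnegative temperatures of unlimited size, or a criterion for alternating temperatures when some reduced cost is zero.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $u,\ v$ | net input and activation state vectors |
| $B,\ Z$ | indices of the unsaturated and saturated neurons at the optimum |
| $r$ | least-squares reduced cost vector |
| $d$ | degree of degeneracy |
| $T,\ S$ | temperature and its running integral |
| $T_0$ | temperature threshold of Lemma 2 |
| $\tau$ | read-out time |
| $\rho,\ k$ | amplitude (also phase ratio) and number of sign changes of schedule (16) |
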